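# Learnable Centering Can Provably Undo Oversmoothing in GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A linearized graph neural network (GNN) with batch normalization converges to a fixed eigenspace, whatever its weights. GraphNorm differs from batch normalization by one scalar per channel, the fraction $\tau$ of the mean that is subtracted. We determine what a deep network can compute with this scalar. The answer is governed by the Krylov subspace of the all-ones vector, whose dimension $m$ equals the number of nodes for almost all graphs. We show that (a) with unrestricted shifts, the network computes every linear map of the features in this subspace exactly, and the depth required is $\Theta(m^2)$ at every width; (b) with two or more channels, shifts arbitrarily close to the batch normalization value $1$ already give every linear map of positive determinant; (c) a single channel with shifts in $[0,\bar\tau]$ is universal up to scale once $\bar\tau>\tau^*=n/(\mathbf 1^\top v_1)^2$, where $v_1$ is the dominant unit eigenvector. For positive definite message-passing operators with $\tau^*\le 2$, this threshold is sharp: below it, every choice of shifts collapses exponentially to rank one.

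## 1 Introduction

Repeated message-passing acts like a power iteration, and drives the node features of a deep GNN towards a single direction (Oono & Suzuki, 2020). Normalization layers are a common remedy for this oversmoothing. They center each feature column and then rescale it.

Scholkemper et al. (2025) separated the roles of these two steps in linearized GNNs. Under batch normalization (BatchNorm), a network of width $k$ converges to the top-$k$ eigenspace of the centered message-passing operator, for all weights (their Proposition 4.8). Scaling allows the features to fill this space, but the remaining directions are lost. Centering alters the structural eigenvectors of the graph, and does so for every positive fraction $\tau$ of the mean (their Proposition 5.1). They conclude that the learnable shift of GraphNorm (Cai et al., 2021) distorts the graph signal much as BatchNorm does.

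That analysis concerns the operator of one layer. In GraphNorm, however, every layer and every channel has its own shift. Operators with different shifts do not commute, so the network need not behave like a power iteration at all. This leads us to ask:

> *Which maps can be built by composing the distortions caused by centering? Can they cancel the smoothing caused by message-passing, and how much of the mean must be subtracted to do so?*

**We obtain the following answers.**

- We characterize the maps computed by linearized GNNs with learnable centering. On the Krylov subspace of the all-ones vector, every linear map is possible. On its orthogonal complement, centering has no effect. Depth $60m^2$ suffices and depth $m^2-1$ is necessary, independently of the width.
- We show that convergence to a fixed eigenspace is not robust. If two channels may be centered differently, by however small an amount, the network can compute every map of positive determinant, including the identity.
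- For a single channel, we locate a sharp transition from exponential collapse to universality. It lies above the BatchNorm value and depends only on the dominant eigenvector. For lazy graph convolutions, it is a function of the degree sequence.

## 2 Related Work

**Oversmoothing and normalization.** Collapse without normalization is well understood (Oono & Suzuki, 2020; Roth & Liebig, 2023), and Chen et al. (2025) give rates with and without residual connections. Daneshmand et al. (2020) bound the rank of random batch-normalized networks without a graph. Yang et al. (2020) study the subtraction of the full mean. Cai et al. (2021) introduced the learnable shift and left its theory as a future direction.

**Expressive power of linear GNNs.** Initial residual connections yield polynomial filters (Chen et al., 2020), and the reachable features form the Krylov subspace of the input (Scholkemper et al., 2025, Proposition 4.3). Such filters can send one generic input to any target if the spectrum is simple (Wang & Zhang, 2022), but as maps they commute with the graph operator. More general maps have been obtained by giving each node its own coefficients (Segarra et al., 2017). Our networks share all parameters between nodes.

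The closest result to ours is due to Godsil (2012, Theorem 2.2): if $\mathbf 1$ is a cyclic vector of $A$, the matrices $A^i\mathbf 1\mathbf 1^\top A^j$ span all matrices. Godsil & Severini (2010) prove a Lie-algebraic analogue for quantum walks. Forming such linear combinations requires spare channels, and generating a group requires inverses. We have neither at our disposal.

**Output feedback and matrix products.** Centering is a memoryless feedback with time-varying gain. Such feedback has been used to assign the eigenvalues of a transition matrix (Aeyels & Willems, 1992) and to drive all states to zero (Artstein & Weiss, 2005). We assign the entire matrix, in the optimal order of steps, and also treat bounded gains.

Our proofs build on several existing ideas. Converting an additive control into a gain is classical (Goka et al., 1973). We start from a nullifying sequence, as in Artstein & Weiss, and perturb it, in the spirit of Wang's pole placement theorem (see Rosenthal et al., 1995). We pass from generic matrices to all matrices as in Ye (2016). Lemma A.3 is an elementary form of the Weyl group argument for semigroups of San Martin & Tonelli (1995).

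## 3 Notation and Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and $s_1(M)\ge s_2(M)\ge\cdots$ for singular values. The message-passing operator $A\in\mathbb R^{n\times n}$ is symmetric and entrywise non-negative. We set
$$b=\mathbf 1/\sqrt n,\qquad C_\tau=I-\tau bb^\top .$$

**Linearized GNNs with learnable centering.** A network of width $k$ and depth $L$ has weights $W^{(t)}\in\mathbb R^{k\times k}$ and shifts $\tau^{(t)}\in\mathbb R^k$. For $t\in[L]$, it computes
$$X^{(t)}=AX^{(t-1)}W^{(t)}-bb^\top AX^{(t-1)}W^{(t)}\operatorname{diag}(\tau^{(t)}).\tag{1}$$
BatchNorm centering corresponds to all shifts being $1$. With identity weights, a channel with shifts $\tau=(\tau_1,\dots,\tau_L)$ applies
$$\Phi(\tau)=C_{\tau_L}A\cdots C_{\tau_1}A .$$

**Scaling.** GraphNorm without bias also multiplies column $j$ by $\gamma_j/\sigma_j$, where $\gamma_j$ is learnable and $\sigma_j$ is the root mean square of the centered column. With identity weights, a channel therefore computes a multiple of $x\mapsto\Phi(\tau)x/\|\Phi(\tau)x\|_2$. The results of Section 5 thus describe the full layer exactly.

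The results of Section 4 concern (1), and transfer to the full layer in two ways. On a fixed input for which no $\sigma_j$ vanishes, the choice $\gamma_j=\sigma_j$ reproduces (1). With the usual stabilized denominator $(\sigma_j^2+\epsilon)^{1/2}$, weights $\eta W^{(t)}$ and gains $\sqrt\epsilon/\eta$ reproduce (1) uniformly on bounded sets as $\eta\to0$.

**The walk space.** Let
$$\mathcal K=\operatorname{Span}\{\mathbf 1,A\mathbf 1,A^2\mathbf 1,\dots\},\qquad m=\dim\mathcal K .$$
Let $\Pi$ be the orthogonal projection onto $\mathcal K$, and let $\mathcal K^k$ be the space of $n\times k$ matrices with columns in $\mathcal K$.

We assume throughout that $m\ge2$ and that $A$ is invertible on $\mathcal K$. Invertibility is necessary for universality, since otherwise the first layer annihilates part of $\mathcal K$. For the adjacency matrix of $G(n,1/2)$, with probability tending to one, $\mathcal K=\mathbb R^n$ (O'Rourke & Touri, 2016) and $A$ is invertible (Costello & Vu, 2008).

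The eigenvalues of $A$ on $\mathcal K$ are simple, and include the spectral radius by the Perron–Frobenius theorem. We order them as $\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_m|$, with unit eigenvectors $v_i$. The numbers $w_i=(b^\top v_i)^2$ are positive and sum to one.

## 4 Main Results: Centering Is Universal

We say that a network *computes* a linear map $\mathcal M:\mathcal K^k\to\mathcal K^k$ if $X^{(L)}=\mathcal M(X^{(0)})$ for all $X^{(0)}\in\mathcal K^k$. All proofs are in Appendix A.

### 4.1 Learnable shifts compute every linear map

**Theorem 4.1.** *Let $k\ge1$.*

1. *Every network (1) has the form*
$$X\mapsto\mathcal M(\Pi X)+A^L(I-\Pi)XW,$$
*where $\mathcal M$ is a linear map on $\mathcal K^k$ and $W=W^{(1)}\cdots W^{(L)}$.*
2. *If $L\ge60m^2$, then every linear map $\mathcal M$ occurs, together with any prescribed invertible $W$.*
3. *If $L<m^2-1$, then the maps $\mathcal M$ that occur form a set of measure zero.*

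For almost all graphs, a network of depth $60n^2$ can therefore apply any $nk\times nk$ matrix to its features. It can return its input, permute the nodes arbitrarily, or apply $A^{-1}$. It needs no residual connections and no channels beyond those that hold the input.

**Remark 4.2.** The walk space is contained in the span of the structural eigenvectors of Scholkemper et al. (2025), and can be smaller. Consider the tree formed by three paths of length two with a common endpoint, and let $A=A_{\rm adj}+I$. Its degree vector satisfies $A_{\rm adj}d=2d$, so $m=2$, while there are three Weisfeiler–Leman colors. Theorem 4.1 identifies $\mathcal K$ as the exact space on which centering acts.

### 4.2 Slightly uneven centering suffices

Theorem 4.1 places no restriction on the shifts. Once channels can be mixed, an arbitrarily short interval of shifts is enough.

**Theorem 4.3.** *Let $k\ge2$, and let $\tau_-<\tau_+$ with $\tau_-<1$. Every linear map on $\mathcal K^k$ with positive determinant is computed by a network whose shifts all lie in $[\tau_-,\tau_+]$.*

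**Comparison with BatchNorm.** Take the interval $[1-\delta,1]$. For $\delta=0$ we have BatchNorm centering, and convergence to the top-$k$ eigenspace for all weights. For every $\delta>0$, some network computes the identity on $\mathcal K^k$. Repeating this network recovers every input in $\mathcal K^k$ exactly, at arbitrarily large depths.

## 5 Over-Centering Has a Sharp Threshold

Theorem 4.3 uses the weights to amplify a small difference between channels. We now consider a single channel with shifts in $[0,\bar\tau]$, and regard $\Phi(\tau)$ as an operator on $\mathcal K$. Define
$$\tau^*=\frac1{w_1}=\frac{n}{(\mathbf 1^\top v_1)^2}>1 .$$
This is the shift at which centering maps $v_1$ to a vector orthogonal to $v_1$.

### 5.1 Above the threshold, one channel is universal

**Theorem 5.1.** *Suppose $|\lambda_2|<\lambda_1$ and $\bar\tau>\tau^*$. There is an $L_0=L_0(A,\bar\tau)$ such that, for every $L\ge L_0$ and every linear map $M$ on $\mathcal K$, there are $\tau\in[0,\bar\tau]^L$ and $c\ne0$ with $\Phi(\tau)=cM$.*

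Message-passing sorts the eigenvectors by eigenvalue magnitude. The proof shows that a shift close to $1/(w_1+\dots+w_j)$, placed between two long stretches of message-passing, exchanges the $j$-th and $(j+1)$-th directions. The largest of these shifts is $\tau^*$. Above it, every reordering is available, and no direction has to remain dominant.

### 5.2 Below the threshold, every choice of shifts oversmooths

**Theorem 5.2.** *Suppose $A$ is positive definite on $\mathcal K$, $\tau^*\le2$, and $\bar\tau<\tau^*$. There are $C,c>0$ such that, for all $L$ and all $\tau\in[0,\bar\tau]^L$,*
$$s_2(\Phi(\tau))\le Ce^{-cL}\,s_1(\Phi(\tau)).\tag{2}$$

Let $u$ and $u'$ be the leading left and right singular vectors of $\Phi(\tau)$. By (2), the normalized output for a unit input $x\in\mathcal K$ lies within $Ce^{-cL}/|x^\top u'|$ of the line spanned by $u$. Under the hypotheses of Theorem 5.2, the network thus passes directly from rank-one collapse to universality at $\tau^*$.

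**Remark 5.3.** On a connected graph that is neither bipartite nor regular, the lazy convolution $A=(I+D^{-1/2}A_{\rm adj}D^{-1/2})/2$ is positive definite and has $m\ge2$. In terms of the degrees $d_i$,
$$\tau^*=\frac{n\sum_i d_i}{\big(\sum_i\sqrt{d_i}\big)^2}=1+\frac{\operatorname{Var}(\sqrt d)}{\operatorname{Mean}(\sqrt d)^2}.$$
This is the exact threshold whenever the standard deviation of $\sqrt d$ is at most its mean.

**Example.** For the star with four leaves and $A=A_{\rm adj}+3I$, we have $m=2$, $(\lambda_1,\lambda_2)=(5,1)$ and $\tau^*=10/9$. The trace of $C_\tau A^r$ on $\mathcal K$ vanishes at $\tau=10(5^r+1)/(9\cdot5^r+1)$. At this shift, $(C_\tau A^r)^2$ is a non-zero multiple of the identity on $\mathcal K$. The values $30/23,\ 130/113,\dots$ decrease to $10/9$.

Without positive definiteness, the threshold remains nearly sharp when the spectral gap is large.

**Proposition 5.4.** *Let $\theta=|\lambda_2|/\lambda_1$ and suppose $\tau^*\le2$. Then (2) holds whenever*
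$$\bar\tau<\frac{1-\theta}{w_1+2\sqrt{\theta w_1(1-w_1)}}.$$

**Corollary 5.5.** *Let $A$ be the adjacency matrix of $G(n,1/2)$. There is a constant $C_0$ such that the following holds with probability tending to one. If $\bar\tau\le1-C_0/\sqrt n$, then (2) holds on $\mathbb R^n$. If $\bar\tau\ge1+C_0/n$, then every sufficiently deep channel realizes every $n\times n$ matrix up to scale.*

On almost all graphs, the transition therefore occurs in a vanishing window around the BatchNorm value.

## 6 Discussion

The distortion introduced by a single centering step becomes a source of expressive power when the shift varies between layers. On the walk space it yields every linear map, and the amount of centering required can be read off from the dominant eigenvector. Since GraphNormv2 (Scholkemper et al., 2025) can emulate non-negative shifts, it inherits Theorem 5.1, and Theorem 4.3 for $\tau_-\ge0$.

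These are results about expressivity in exact arithmetic. The parameters depend on the graph, the constructions may be badly conditioned, and we make no claim that training finds them. We have not quantified the depth in Theorems 4.3 and 5.1. The exact threshold also remains open for indefinite operators and for $\tau^*>2$.

## A Proofs

### A.1 Setup

Both $\mathcal K$ and $\mathcal K^\perp$ are invariant under $A$ and $bb^\top$, and $bb^\top$ vanishes on $\mathcal K^\perp$. This proves part 1 of Theorem 4.1.

From now on we identify $\mathcal K$ isometrically with $\mathbb R^m$. The pair $(A,b)$ is then *admissible*: $A$ is symmetric and invertible, $b$ is a cyclic unit vector, and $b^\top Ab>0$. Sections A.2 and A.3 use only these properties.

Identify $m\times k$ matrices with $\mathbb R^m\otimes\mathbb R^k$, so that $X\mapsto PXQ$ becomes $P\otimes Q^\top$. For $B\in\{A,A^{-1}\}$ and $K\in\mathbb R^{k\times k}$, put
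$$\Phi_B(\tau)=C_{\tau_L}B\cdots C_{\tau_1}B,\qquad \Lambda_B(K)=(I-bb^\top\otimes K)(B\otimes I),$$
and write $\Lambda=\Lambda_A$. A *word* is a product of matrices $\Lambda(K_t)$ with each $K_t$ diagonalizable over $\mathbb R$.

For invertible weights, set $G_t=W^{(1)}\cdots W^{(t)}$. Substituting $X^{(t)}=Y^{(t)}G_t$ in (1) gives
$$\mathcal M=(I\otimes G_L^\top)\Lambda(K_L)\cdots\Lambda(K_1),\qquad K_t^\top=G_t\operatorname{diag}(\tau^{(t)})G_t^{-1}.\tag{3}$$
The invertible matrices $G_t$ can be chosen independently of each other. Hence every word arises in (3), with the eigenvalues of the $K_t$ as shifts. If $K_L=0$, then $G_L$ is arbitrary.

### A.2 Proof for Theorem 4.1

For part 3, note that (3) is a polynomial map of the $(L+1)k^2$ entries of $K_1,\dots,K_L,G_L$. If $L+1<m^2$, its image lies in a proper algebraic subset of $\mathbb R^{mk\times mk}$. By continuity, this subset also contains the maps computed with singular weights.

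For part 2, we first steer a single vector.

**Lemma A.1.** *Let $B\in\{A,A^{-1}\}$ and let $x,x'\ne0$. There is a $\tau\in(\mathbb R\setminus\{1\})^{6m-1}$ with $\Phi_B(\tau)x=x'$ such that the vectors $\partial_t\Phi_B(\tau)x$ split into two families, each spanning $\mathbb R^m$.*

*Proof.* Let $\mu_r=b^\top B^rb$, so that $\mu_2>0$. There is also an odd $p$ with $\mu_p\ne0$. For $B=A$ take $p=1$. For $B=A^{-1}$, the Cayley–Hamilton theorem applied to $B^2$ shows that $A$ is a linear combination of $B,B^3,\dots,B^{2m-1}$. Since $b^\top Ab\neq0$, some odd $p\le2m-1$ works.

Put $\ell=2m$ if $B=A$ and $\ell=4m-1$ otherwise. By cyclicity, $b^\top B^{t_0}x\ne0$ for some $t_0\in[m]$. Let
$$\mathcal T=\{t_0+2i+pj: i,j\ge0\}\cap[\ell].$$
This set contains every integer from $t_0+p-1$ to $\ell$, and in particular the last $m$ elements of $[\ell]$.

For $\xi\in\mathbb R^\ell$ supported on $\mathcal T$, define $x_0=x$, $x_t=Bx_{t-1}-\xi_tb$, and
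$$y_t=b^\top Bx_{t-1}=b^\top B^tx-\sum_{r<t}\mu_{t-r}\xi_r .$$
For $t\in\mathcal T$, the affine function $y_t$ of $\xi$ is not identically zero, because $t=t_0$, $t-2\in\mathcal T$ or $t-p\in\mathcal T$. Neither is $y_t-\xi_t$. On the open dense set where none of these functions vanishes, put $\tau_t=\xi_t/y_t$ for $t\in\mathcal T$ and $\tau_t=0$ otherwise. Then no $\tau_t$ equals $1$, and $\Phi_B(\tau)x=x_\ell$.

The affine map $\xi\mapsto x_\ell$ is onto, since its last $m$ partial derivatives are $-B^{m-1}b,\dots,-b$. So there is an open dense set $O_B(x)$ of vectors of the form $\Phi_B(\tau)x$, where no $\tau_t$ equals $1$ and, by the chain rule, the partial derivatives in $\tau$ span $\mathbb R^m$.

Next, $C_\tau^{-1}=C_{\tau/(\tau-1)}$. Therefore $\Phi_B(\tau)^{-1}=B^{-1}\Phi_{B^{-1}}(\hat\tau)B$, where $\hat\tau$ lists the numbers $\tau_t/(\tau_t-1)$ in reverse order. Choose
$$z\in O_B(x)\cap B^{-1}O_{B^{-1}}(Bx').$$
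Then $z=\Phi_B(\tau')x=\Phi_B(\tau'')^{-1}x'$ for sequences $\tau',\tau''$ of total length $6m-1$, and both expressions have spanning partial derivatives. The identity
$$(\partial_t\Phi_B(\tau''))z=-\Phi_B(\tau'')\,\partial_t\big(\Phi_B(\tau'')^{-1}x'\big)$$
shows that the vectors on its left also span $\mathbb R^m$. Concatenating $\tau'$ and $\tau''$ proves the lemma. ∎

**Lemma A.2.** *Let $B\in\{A,A^{-1}\}$. There are $\tau^\circ\in\mathbb R^{6m^2}$ and an invertible $F$ such that $\Phi_B(\tau^\circ)=0$ and the matrices $U_t=F^{-1}\partial_t\Phi_B(\tau^\circ)$ satisfy the following.*

1. *For $j\in[m]$, the matrix $U_{6mj}$ is upper triangular with diagonal $-e_j$.*
2. *The other $U_t$ split into two families, each of which spans the space of strictly upper triangular matrices.*

*The same holds with "lower" in place of "upper".*

*Proof.* We construct blocks $Z_1,\dots,Z_m$ of $6m$ layers each. Write $P_j=Z_j\cdots Z_1$, with $P_0=I$. Suppose that $\ker P_{j-1}=\operatorname{Span}(e_1,\dots,e_{j-1})$, so that $x_j=P_{j-1}e_j\ne0$. Use Lemma A.1 to choose $\tau^{j}$ with $\Phi_B(\tau^j)x_j=B^{-1}b$, and put
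$$Z_j=C_1B\,\Phi_B(\tau^j).$$
This matrix has kernel $\mathbb Rx_j$ and image $b^\perp$. Hence $\ker P_j=\operatorname{Span}(e_1,\dots,e_j)$, and finally $P_m=0$.

Let $Q_j=Z_m\cdots Z_{j+1}$ and $f_j=Q_jb$. We have $\operatorname{im}Q_{j-1}=Q_j(b^\perp)$, so $\operatorname{im}Q_j=\operatorname{im}Q_{j-1}+\mathbb Rf_j$. Since $Q_0=0$ and $Q_m=I$, it follows that $\operatorname{im}Q_j=\operatorname{Span}(f_1,\dots,f_j)$ and that $F=[f_1,\dots,f_m]$ is invertible.

For the last shift of block $j$, we get $U_{6mj}=-e_j\,b^\top B\Phi_B(\tau^j)P_{j-1}$. This matrix is supported in row $j$ and columns $j,\dots,m$, and its $(j,j)$ entry is $-1$.

For any other shift of block $j$, we get $U_t=F^{-1}Q_jC_1B\,\partial_t\Phi_B(\tau^j)\,P_{j-1}$. This matrix is supported in rows $1,\dots,j-1$ and columns $j,\dots,m$. As $t$ runs through either family of Lemma A.1, the $j$-th columns span $\operatorname{Span}(e_1,\dots,e_{j-1})$. By downward induction on $j$, the first families of all blocks together span the strictly upper triangular matrices, and so do the second families.

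For the lower triangular version, reverse the order of the basis and of the columns of $F$. ∎

We now prove part 2 of Theorem 4.1.

**Step 1: triangular matrices to first order.** Take the upper version of Lemma A.2 for $B=A$. For a sequence $S=(S_t)$ of $k\times k$ matrices, define
$$\Psi(\epsilon,S)=\epsilon^{-1}\Lambda(\tau^\circ_{6m^2}I+\epsilon S_{6m^2})\cdots\Lambda(\tau^\circ_1I+\epsilon S_1).$$
The product vanishes at $\epsilon=0$, so $\Psi$ is a polynomial, and
$$\Psi(0,S)=(F\otimes I)\,\mathcal U(S),\qquad \mathcal U(S)=\sum_tU_t\otimes S_t .$$
The linear map $\mathcal U$ is onto the block upper triangular matrices.

Call $S$ *good* if every $S_t$ has $k$ distinct real eigenvalues. This is an open condition. We claim that every upper triangular $mk\times mk$ matrix $U$ with distinct diagonal entries has a good preimage.

In any preimage, $-S_{6mj}$ is the $j$-th diagonal block of $U$, which has distinct real eigenvalues. Each of the remaining $U_t$ lies in the span of the opposite family. A generic combination of the resulting relations is a relation $\sum c_tU_t=0$ among these $U_t$ in which every $c_t$ is non-zero. Adding $rc_t\operatorname{diag}(1,\dots,k)$ to each corresponding $S_t$ leaves $\mathcal U(S)$ unchanged, and makes $S$ good for large $r$.

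The lower version of Lemma A.2 for $B=A^{-1}$ gives $\Psi'$, $F'$ and $\mathcal U'$ in the same way, with $\Lambda_{A^{-1}}$ in place of $\Lambda$ and with lower triangular matrices.

**Step 2: an open dense set of words.** Let $U$ and $V$ be invertible upper and lower triangular matrices, each with distinct diagonal entries. Choose good $S_0,S_0'$ with $\mathcal U(S_0)=U$ and $\mathcal U'(S'_0)=V$. The map
$$H(\epsilon,S,S')=\Psi(\epsilon,S)\,\Psi'(\epsilon,S')^{-1}$$
is smooth near $(0,S_0,S_0')$. At this point it takes the value $H_0=(F\otimes I)UV^{-1}(F'\otimes I)^{-1}$.

Up to the fixed outer factors, its differential in $(S,S')$ is $U(U^{-1}\dot U-V^{-1}\dot V)V^{-1}$. Here $\dot U$ and $\dot V$ range over all block upper and block lower triangular matrices, so the differential is onto. By the implicit function theorem, for some small $\epsilon\ne0$ there are good $S,S'$ with $H(\epsilon,S,S')=H_0$.

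In $H$, the two factors $\epsilon^{-1}$ cancel. Every factor $\Lambda_{A^{-1}}(K)$ of $\Psi'$ is invertible, with
$$\Lambda_{A^{-1}}(K)^{-1}=(A\otimes I)(I-bb^\top\otimes\hat K),\qquad\hat K=I-(I-K)^{-1},$$
and $\hat K$ is diagonalizable over $\mathbb R$ because $K$ is. As $A\otimes I=\Lambda(0)$, the matrix $H_0(A\otimes I)$ is a word of length $12m^2+1$.

Every matrix with non-zero trailing principal minors has the form $UV^{-1}$. Multiplying $U$ and $V$ on the right by the same generic diagonal matrix makes the diagonal entries of each distinct. Thus the words of length $12m^2+1$ contain an open dense subset $\Omega$ of $GL_{mk}(\mathbb R)$.

**Step 3: all matrices.** For invertible $M$, the open dense sets $\Omega$ and $M\Omega^{-1}$ intersect. So $M$ is a word of length $24m^2+2$.

Words of length $6m^2$ attain every rank. Indeed, with diagonal $K_t$, channel $a$ can run the first $j_a$ blocks of Lemma A.2 followed by zero shifts, which gives rank $\sum_a(m-j_a)$. Matrices of equal rank differ by invertible factors on the left and right. Hence every matrix is a word of length $54m^2+4$.

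Given $L\ge60m^2$, put $r=L-54m^2-4\ge1$. Write $(A^r\otimes W^\top)^{-1}\mathcal M$ as such a word, append $r$ layers $\Lambda(0)$, and take $G_L=W$ in (3). ∎

### A.3 A criterion for universality

**Lemma A.3.** *Let $\mathcal S\subseteq GL_N(\mathbb R)$, $N\ge2$, be a semigroup closed under multiplication by non-zero scalars. Let $h$ be an invertible matrix in the closure of $\operatorname{int}\mathcal S$, with $N$ real eigenvalues of distinct moduli. Let $\Delta_j$ denote the leading principal $j\times j$ minor in an eigenbasis of $h$, ordered by decreasing modulus. Suppose that, for every $j\in[N-1]$, $\Delta_j$ takes both signs along some path in $\mathcal S$. Then $\mathcal S$ contains every matrix with positive determinant.*

*Proof.* The sign changes survive a small perturbation of $h$, so we may assume $h\in\operatorname{int}\mathcal S$. We work in its eigenbasis. Note that the product of an element of $\mathcal S$ and an interior point, in either order, is an interior point.

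Fix $j<N$. Some $g\in\mathcal S$ has $\Delta_j(g)=0$. Replacing $g$ by $hg$, we may assume $g\in\operatorname{int}\mathcal S$.

We next arrange that $\Delta_i(g)\ne0$ for all $i\ne j$. Let $z\in\mathbb R^j$ be a non-zero kernel vector of the leading $j\times j$ block of $g$. After multiplying $g$ on the right by a block diagonal matrix close to $I$ and rescaling $z$, we may assume $z_j=1$. Consider the linear space of matrices whose leading block annihilates $z$. It contains $T_jU_z$, where $T_j$ is the matrix of the transposition $(j,j+1)$ and $U_z$ is unit upper triangular with $U_z(z,0)=e_j$. Since $\Delta_i(T_jU_z)=\pm1$ for $i\ne j$, a generic small perturbation of $g$ within this space has the required property.

By the Bruhat decomposition, $g=VPU$, where $V$ is unit lower triangular, $U$ is unit upper triangular, and $P$ is monomial (a permutation matrix times an invertible diagonal matrix). Since $\Delta_i(P)=\Delta_i(g)$, the permutation of $P$ preserves $[i]$ exactly when $i\ne j$. It is therefore $(j,j+1)$.

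By the ordering of the eigenvalues, $V_r=h^rVh^{-r}$ and $U_r=h^{-r}Uh^r$ tend to $I$. For large $r$, the matrices $hV_r^{-1}$ and $U_r^{-1}h$ thus lie in $\operatorname{int}\mathcal S$, and so does
$$(hV_r^{-1})(h^rgh^r)(U_r^{-1}h)=h^{r+1}Ph^{r+1}.$$

We have found a monomial matrix in $\operatorname{int}\mathcal S$ for each adjacent transposition. Their product is monomial with an $N$-cycle as its permutation, so its $N$-th power is scalar. Hence $I\in\operatorname{int}\mathcal S$. A symmetric neighborhood of $I$ generates, as a semigroup, the connected group of matrices with positive determinant. ∎

Given $k$ and $\bar\tau>0$, we apply the lemma to the set $\mathcal S$ of invertible matrices
$$(I\otimes G)\Lambda(K_L)\cdots\Lambda(K_1),$$
where $L\ge1$, $G$ is invertible, and each $K_t$ is diagonalizable with spectrum in $[0,\bar\tau]$. This is a semigroup, because $\Lambda(K)(I\otimes G)=(I\otimes G)\Lambda(G^{-1}KG)$.

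**Lemma A.4.** *For all sufficiently small $\epsilon>0$, the eigenvalues of $C_\epsilon A$ are real and have distinct moduli. Its eigenpairs tend to those of $A$ as $\epsilon\to0$. For every invertible $G$, the matrix $(C_\epsilon A\otimes G)^{60m^2}$ lies in the closure of $\operatorname{int}\mathcal S$.*

*Proof.* The eigenvalues of $A$ are real and simple. This persists under small real perturbations, and the eigenpairs move continuously. It remains to exclude pairs $z,-z$. We have
$$\det(zI-C_\epsilon A)=(1+\epsilon f(z))\prod_i(z-\lambda_i),\qquad f(z)=\sum_i\frac{w_i\lambda_i}{z-\lambda_i}.$$
For $\epsilon\ne0$ this polynomial does not vanish at any $\lambda_i$, so all eigenvalues solve $f(z)=-1/\epsilon$. The rational function $f(z)-f(-z)=2b^\top Ab/z+O(z^{-3})$ is not identically zero. Opposite eigenvalues therefore occur for only finitely many $\epsilon$.

By Theorem 4.1, the polynomial map from the parameters of a network of depth $60m^2$ to $\mathcal M$ is onto. By Sard's theorem its differential is onto somewhere, and hence on a dense set. Points of this set with invertible weights and shifts in $(0,\bar\tau)\setminus\{1\}$ are mapped into $\operatorname{int}\mathcal S$. Such points accumulate at the network with all weights $G^\top$ and all shifts $\epsilon$. ∎

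### A.4 Proof for Theorem 4.3

We first reduce to $\tau_-=0$. Let $R=C_{\tau_-}^{1/2}$ and $A'=RAR$. The pair $(A',b)$ is admissible. Indeed, $b^\top A'b=(1-\tau_-)b^\top Ab>0$, and $A'$ generates the same Krylov subspaces from $b$ as $A$, because $R$ rescales $b$ and is the identity modulo $b$. Moreover,
$$\Lambda_A\big(\tau_-I+(1-\tau_-)K\big)=(R\otimes I)\Lambda_{A'}(K)(R\otimes I)^{-1}.$$
It therefore suffices to treat an admissible pair and an interval $[0,\bar\tau]$ with $0<\bar\tau<1$.

Let $G=\operatorname{diag}(1,\eta,\dots,\eta^{k-1})$ with $0<\eta<\min_i|\lambda_i|/\max_i|\lambda_i|$, and let $h=(C_\epsilon A\otimes G)^{60m^2}$. For small $\epsilon$, the eigenvalues of $h$ have distinct moduli and are ordered channel by channel. Its eigenvectors are close to the vectors $v_i\otimes e_a$.

For $J\subset[m]\times[k]$, let $E$ be the diagonal matrix with entries $E_a=\sum_{i:(i,a)\in J}w_i$. By Sylvester's determinant identity, the principal minor of $\Lambda(K)$ on $J$ in the basis $v_i\otimes e_a$ is
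$$\det(I-KE)\prod_{(i,a)\in J}\lambda_i .$$
If $J$ is a proper non-empty initial segment of a channel-by-channel ordering, then $E_1>E_k$. Consider the path
$$K(r)=(e_1+e_k)\big((\bar\tau+r)e_1-re_k\big)^\top,\qquad r\in\mathbb R .$$
Each $K(r)$ has rank one and trace $\bar\tau$. It is thus diagonalizable with eigenvalues $\bar\tau$ and $0$, and $\Lambda(K(r))\in\mathcal S$. The function
$$\det(I-K(r)E)=1-\bar\tau E_1-r(E_1-E_k)$$
takes both signs.

There are finitely many sets $J$, so all these sign changes persist in the eigenbasis of $h$ for small $\epsilon$. By Lemmas A.3 and A.4, $\mathcal S$ contains every matrix with positive determinant. Given $\mathcal M$ with $\det\mathcal M>0$, we thus have $(A\otimes I)^{-2}\mathcal M\in\mathcal S$. Appending two layers $\Lambda(0)$ puts $\mathcal M$ in the form (3). ∎

### A.5 Proof for Theorem 5.1

Here $k=1$. Let $\mathcal S_L$ be the set of matrices $c\,\Phi(\tau)$ with $c\ne0$ and $\tau\in[0,\bar\tau]^L$. Then $\mathcal S$ consists of the invertible elements of $\bigcup_L\mathcal S_L$.

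**Invertible matrices.** For a proper subset $J\subset[m]$ containing $1$, the principal minor of $C_\tau A$ on $J$ in the basis $v_i$ is
$$(1-\tau w_J)\prod_{i\in J}\lambda_i,\qquad w_J=\sum_{i\in J}w_i\in[w_1,1).$$
Fix $\tau'>1$ with $\tau'w_J<1$ for all such $J$. Since $\bar\tau w_1>1$, all these minors change sign along the path $\{C_\tau A:\tau'\le\tau\le\bar\tau\}$, which lies in $\mathcal S$.

Let $h=(C_\epsilon A)^{60m^2}$ with $\epsilon$ small. Its eigenvectors are close to the $v_i$, and the leading one is close to $v_1$ because $|\lambda_2|<\lambda_1$. Lemmas A.3 and A.4 show that $\mathcal S$ contains every matrix with positive determinant. The determinants of $A$ and $C_{\bar\tau}A$ have opposite signs, so $\mathcal S=GL_m(\mathbb R)$.

**All matrices, at bounded depth.** By the proof of Lemma A.4, $\mathcal S_{60m^2}$ has an invertible interior point $g_0$. Writing $g=(gg_0^{-1})g_0$ shows that every invertible $g$ is an interior point of some $\mathcal S_L$. The compact set $O(m)\cup A^{-1}O(m)$, where $O(m)$ is the orthogonal group, is therefore realized at bounded depth.

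Rescale $M$ so that $s_1(M)\le1$. The polar decomposition and the spectral theorem give orthogonal matrices $O,O_i$ and numbers $\tau_i\in[0,1]$ with
$$M=O\prod_{i=1}^mO_iC_{\tau_i}O_i^\top=O\prod_{i=1}^mO_i\,(C_{\tau_i}A)\,(A^{-1}O_i^\top).$$
So every $M$ is realized at a depth bounded independently of $M$.

**Every large depth.** The set $\{L:I\in\mathcal S_L\}$ is non-empty and closed under addition. Let $p$ be its greatest common divisor, and let $B\in\{A,C_{\bar\tau}A\}$ have positive determinant. Both polar factors of $B^{-1}$ have real invertible $p$-th roots, so $B^{-1}\in\mathcal S_{pr}$ for some $r$. Then $I\in\mathcal S_{pr+1}$, which forces $p=1$. Hence $I\in\mathcal S_L$ for all large $L$, and every representation can be padded to any sufficiently large depth. ∎

### A.6 Proof for Theorem 5.2

**A basis in which all layers are non-negative.** Write $w=w_1\ge1/2$ and $\kappa=\sqrt{w(1-w)}$. Choose the sign of $v_1$ and a unit vector $q\perp v_1$ so that $b=\sqrt w\,v_1-\sqrt{1-w}\,q$. Gram–Schmidt applied to $q,Aq,\dots,A^{m-2}q$ completes $v_1$ to an orthonormal basis. In this basis,
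$$A=\lambda_1\oplus A_\perp,\qquad C_\tau=\begin{pmatrix}1-\tau w&\tau\kappa\\ \tau\kappa&1-\tau(1-w)\end{pmatrix}\oplus I .$$
The matrix $A_\perp$ is tridiagonal with positive entries next to the diagonal. Its diagonal is positive because $A$ is positive definite. For $\tau\in[0,\bar\tau]$ we have $C_\tau\ge c_0I$ entrywise, where $c_0=1-\bar\tau w>0$. So every product $M$ of layers is non-negative with positive diagonal.

For such a product, define
$$\psi(M)=\frac{s_1(M)s_2(M)}{M_{11}^2}\ \ge\ \frac{s_2(M)}{s_1(M)} .$$
The numerator is the operator norm of the matrix of $2\times2$ minors of $M$, which is submultiplicative. Since $(MM')_{11}\ge M_{11}M'_{11}$, we get $\psi(MM')\le\psi(M)\psi(M')$.

**Every infinite sequence of shifts has a prefix with $\psi<1$.** If $\tau_t\to0$, then $\psi(C_{\tau_t}A)\to\lambda_2/\lambda_1<1$, and the claim follows from submultiplicativity.

Otherwise, there is an $\eta>0$ with $\tau_t\ge\eta$ infinitely often. For such a $t\ge m$, the product of the layers $t-m+1,\dots,t+m$ is entrywise at least $c_0^{2m-1}A^mC_{\tau_t}A^m$. Both $A_\perp^m$ and the leading $2\times2$ block of $C_{\tau_t}$ are strictly positive. We thus obtain infinitely many disjoint windows of layers whose products have all entries in a fixed interval $[\alpha,\beta]$ with $\alpha>0$.

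We use Birkhoff's (1957) theorem on the Hilbert metric $d(x,y)=\max_{i,j}\log\frac{x_iy_j}{x_jy_i}$ between positive vectors. A non-negative matrix without zero rows does not increase $d$. A matrix with entries in $[\alpha,\beta]$ contracts $d$ by a factor of at most $(\beta-\alpha)/(\beta+\alpha)$.

Let $M_r$ be the product of all layers from the start of the first window to the end of the $r$-th. The distance between any two columns of $M_r$ tends to zero. For $r\ge2$, any two entries of $M_r$ differ by a factor of at most $(\beta/\alpha)^2$, since $M_r$ begins and ends with a window. Every $2\times2$ minor of $M_r$ is therefore $o\big((M_r)_{11}^2\big)$. Hence $\psi(M_r)\to0$, and the claim again follows from submultiplicativity.

**Uniformity.** For integers $\ell,i\ge1$, the sequences whose prefix of length $\ell$ has $\psi<1-1/i$ form an open subset of the compact space $[0,\bar\tau]^{\mathbb N}$. These sets cover the space. So there are $\ell_0$ and $\rho\in(0,1)$ such that every sequence has a non-empty prefix of length at most $\ell_0$ with $\psi\le\rho$.

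Cut a sequence of length $L$ successively into such prefixes and a remainder shorter than $\ell_0$. By continuity, $\psi$ is bounded on the possible remainders. This gives $\psi(\Phi(\tau))\le C\rho^{L/\ell_0}$. ∎

### A.7 Proof for Proposition 5.4

Let $w$ and $\kappa$ be as above. With respect to $\mathbb Rv_1\oplus v_1^\perp$, write $b=(\sqrt w,u)$ and $A=\lambda_1(1\oplus\tilde A)$, so that $\|\tilde A\|_2=\theta$. A layer $C_\tau A$ sends $(1,z)$ to a multiple of $(1,f(z))$, where
$$f(z)=\frac{(I-\tau uu^\top)\tilde Az-\tau\sqrt w\,u}{1-\tau w-\tau\sqrt w\,u^\top\tilde Az}.$$
On the ball $\|z\|_2\le\theta^{-1/2}$, the denominator is at least $\delta=1-\bar\tau w-\bar\tau\kappa\sqrt\theta$. The hypothesis says that $\delta>\theta+\bar\tau\kappa\sqrt\theta$. Put $\rho=(\theta+\bar\tau\kappa\sqrt\theta)/\delta<1$.

Since $\tau\le2$, we have $\|I-\tau uu^\top\|_2\le1$. On the ball, it follows that
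$$\|f(z)\|_2\le\frac{\sqrt\theta+\bar\tau\kappa}{\delta}=\rho\,\theta^{-1/2},\qquad\|Df(z)\|_2\le\frac{\theta\,(1+\bar\tau\kappa\|f(z)\|_2)}{\delta}\le\rho .$$
So the ball is invariant, and the composition of $L$ such maps has derivative of norm at most $\rho^L$ at $0$.

Write $\Phi(\tau)=\begin{pmatrix}a&p^\top\\ q&N\end{pmatrix}$. Then $a>0$, and this derivative equals $(N-qp^\top/a)/a$. The matrix $\Phi(\tau)$ differs from $0\oplus(N-qp^\top/a)$ by a matrix of rank one. Hence $s_2(\Phi(\tau))\le a\rho^L\le\rho^Ls_1(\Phi(\tau))$. ∎

### A.8 Proof for Corollary 5.5

With probability tending to one, $\mathcal K=\mathbb R^n$ and $A$ is invertible, as recalled in Section 3, and $\|A-\frac n2bb^\top\|_2=O(\sqrt n)$ (Füredi & Komlós, 1981). Weyl's inequalities give $\lambda_1=n/2+O(\sqrt n)$ and $|\lambda_2|=O(\sqrt n)$, so $\theta=O(n^{-1/2})$. Furthermore,
$$(1-w_1)\big(n/2-|\lambda_2|\big)^2\le\big\|(A-\tfrac n2I)b\big\|_2^2=O(n).$$
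Thus $1-w_1=O(1/n)$ and $\tau^*=1+O(1/n)$, and the bound in Proposition 5.4 is at least $1-O(n^{-1/2})$. The two statements now follow from Proposition 5.4 and Theorem 5.1. ∎
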